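# Anytime-Feasible Resource Allocation over Monotone Links with Time-Varying Delays: Order-Optimal Step Sizes, and One-Cell Accuracy on Fixed Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the sum-preserving Laplacian-gradient protocol of Doostmohammadian et al., in which gradients are exchanged through a nondecreasing map $g$, such as a quantizer or a saturation. The scalar local costs are strongly convex with $2u$-Lipschitz derivatives, and the network is weight-balanced with weighted degrees at most $d$. Let $K$ be the Lipschitz constant of $g$ over pairs of points whose images are separated by a third value of $g$. On a fixed strongly connected network without delays, every step size below $\eta^*=1/(2udK)$ drives the transmitted values to one level of $g$ or to two adjacent levels. For every $g$ with at least three values, every step size above $\eta^*$ fails on some instance. Under heterogeneous time-varying delays that are bounded by $\bar\tau$ and symmetric, or more generally balanced, the threshold lies between $\eta^*/(12(\bar\tau+1))$ and $\eta^*/(\bar\tau+1)$. These bounds involve neither the number of agents nor the spectral gap. For uniform and logarithmic quantizers, the limiting gradient error of every agent is at most one cell. On uniformly connected switching networks, the same step sizes give exact convergence if $g$ is continuous and not locally constant at the optimal marginal cost, whereas uniform quantization can leave an error proportional to the network size.

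**INDEX TERMS** Balanced digraphs, quantized communication, resource allocation, step-size threshold, time-varying delays.

## I. INTRODUCTION

In economic dispatch and CPU scheduling, agents divide a fixed amount of a resource so as to minimize their total cost. Laplacian-gradient protocols suit this task because supply equals demand at every iteration. In practice the exchanged gradients are quantized or clipped, and they arrive late. A designer then needs to know how large the step size may be and how accurate the allocation becomes. This paper answers both questions for the protocols of [1], without modifying them.

### A. RELATED LITERATURE

Laplacian-gradient allocation over ideal links is analyzed in [2], [3], [4]. Doostmohammadian et al. [1] introduce an odd monotone link map with $\kappa\le g(y)/y\le\mathcal K$. Their Theorems 1 and 3 assert convergence to the optimizer for

$$\eta<\frac{\kappa\lambda_2}{u\lambda_n^2\mathcal K^2(\bar\tau+1)},\tag{1}$$

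where $\lambda_2,\lambda_n$ are the extreme nonzero eigenvalues of the symmetrized Laplacian. Related spectral conditions appear in [5], [6], [7]. On a cycle of $n$ agents, the bound (1) is of order $n^{-2}$.

The assertion also needs correction, because [1, Lemma 1] applies the sector bound to increments of $g$. Logarithmic quantization in fact has non-optimal equilibria, as the recent work [8] points out. That work allows momentum and uses a different delay convention. It bounds a time-averaged residual on fixed undirected graphs and makes no claim for switching graphs. The sign map is treated in [9], with network-dependent error bounds.

For identical quadratic costs and a uniform quantizer, the delay-free protocol is the averaging rule of Frasca et al. [10], whose error bounds depend on the spectrum. The closest result to ours is due to El Chamie, Liu and Başar [11]. For a fixed symmetric averaging matrix with rational entries and diagonal above $1/2$, they show that this rule reaches quantized consensus or cycles near the average. Their diagonal condition is our threshold in that special case. Switching can defeat the rule [12], and its continuous-time version is studied in [13]. Dynamic encoders give exact averaging [14], but change the protocol.

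Our proofs borrow four ideas: the $\ell_1$ entropies of monotone difference schemes [15], the cut argument of [16], the comparison of firing counts in chip-firing games [17], and virtual iterates [18]. An $\ell_1$-type Lyapunov function is also used in [11].

### B. MAIN CONTRIBUTIONS

For smooth strongly convex scalar costs and weight-balanced networks, we prove the following.

(i) On fixed digraphs without delays, we find the exact worst-case step-size threshold for every monotone link map with at least three values (Theorem 1).

(ii) Under bounded, balanced, time-varying delays, we determine the threshold within a factor of 12 (Theorem 4). On cycles, for a given $g$ with $K<\infty$, the admissible step exceeds (1) by a factor of order $n^2$.

(iii) On fixed networks, with or without these delays, uniform and logarithmic quantizers achieve one-cell accuracy at every agent (Theorems 2 and 4). For the delay-free protocol with step $\eta^*/2$, we also bound the convergence time (Theorem 3).

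(iv) On uniformly connected switching networks, the same step sizes give exact convergence when $g$ is continuous and not locally constant at the optimal marginal cost. Under uniform quantization, the worst limiting error is of order $n$ cells (Theorems 1 and 4, Section V).

To our knowledge, these results are new beyond the special case in [11] and the case of linear links.

### C. PAPER ORGANIZATION

Section II gives the model and preliminary lemmas. Sections III and IV treat the delay-free and delayed protocols. Section V gives examples, and Section VI concludes.

## II. PROBLEM STATEMENT

*General Notation:* The positive part $[\cdot]_+$ and the order $\preceq$ act entrywise. We write $\operatorname{osc}(\mathbf q)=\max_iq_i-\min_iq_i$. The letter $C$ denotes universal constants.

For $n\ge2$ agents, the problem is

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=b .$$

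**Assumption 1:** Each $f_i$ is differentiable, and all difference quotients of $f_i'$ lie in $[2v,2u]$, where $0<v\le u$.

The unique optimizer satisfies $f_i'(x_i^*)=\psi^*$ for all $i$. Put $y_i=f_i'(x_i)$ and $\overline F=F(\mathbf x)-F(\mathbf x^*)$, and let $\xi$ be $\mathbf y$ minus its mean. By monotonicity of $f_i'$ and strong convexity, every feasible $\mathbf x$ satisfies

$$\min_iy_i\le\psi^*\le\max_iy_i,\qquad 4v\overline F\le\|\xi\|_2^2 .\tag{2}$$

**Assumption 2:** The weight matrices $W(k)$ are nonnegative, have zero diagonal, and are balanced: $\sum_jW_{ij}(k)=\sum_jW_{ji}(k)=:d_i(k)\le d$. Nonzero weights are at least $\underline w>0$. The union of the graphs over any $B$ consecutive steps is strongly connected.

The Laplacian is $L=\operatorname{diag}(d_i)-W$. The network is *fixed* if $W$ does not depend on $k$.

**Assumption 3:** The map $g:\mathbb R\to\mathbb R$ is nondecreasing and takes at least three values.

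Agent $i$ transmits $\varphi_i=g(y_i)$. The delay-free protocol [1, (14)] is

$$\mathbf x(k+1)=\mathbf x(k)-\eta L(k)\varphi(k),\qquad\eta>0 .\tag{3}$$

In the delayed protocol [1, (32)], the *transfer* generated at time $s$ on link $(j,i)$ is applied $\tau_{ij}(s)$ steps later:

$$x_i(k+1)=x_i(k)+\sum_j\ \sum_{s\ge0:\ s+\tau_{ij}(s)=k}\eta W_{ij}(s)\big(\varphi_j(s)-\varphi_i(s)\big).\tag{4}$$

**Assumption 4:** The delays lie in $\{0,\dots,\bar\tau\}$. For all $s$ and $l$, the matrix with entries $W_{ij}(s)\mathbb 1\{\tau_{ij}(s)=l\}$ is balanced.

This covers arbitrary symmetric delays with symmetric weights, as in [1, Assumption 5]. It also covers balanced digraphs when time-stamped messages are held until they have age $\bar\tau$. Protocol (3) is the case $\bar\tau=0$. Throughout, $\mathbf x(0)$ is feasible.

### A. PRELIMINARY DEFINITIONS AND LEMMAS

A *level* is a value of $g$, and its *cell* is its preimage. Points $y<y'$ are *separated* if some level lies strictly between $g(y)$ and $g(y')$. Define

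$$K=\sup_{y<y'\text{ separated}}\frac{g(y')-g(y)}{y'-y}\in(0,\infty],\qquad \eta^*=\frac1{2udK}.\tag{5}$$

Three cases are of particular interest.

- For continuous $g$, such as clipping, $K$ is the Lipschitz constant.
- For the uniform quantizer $q_u(y)=\mu\lfloor y/\mu+\frac12\rfloor$, levels $h\ge2$ apart give the supremum $h/(h-1)$. Hence $K=2$.
- For the logarithmic quantizer $q_l(y)=\operatorname{sgn}(y)\,r^{\lfloor\log_r|y|+1/2\rfloor}$, with $r>1$ and $q_l(0)=0$, levels of equal sign that are $h\geq 2$ apart give $\sqrt r\,(r^h-1)/(r^h-r)$. Other separated pairs give at most $\sqrt r$. Hence $K=\sqrt r+1/\sqrt r$.

**Definition 1:** Let $m=\liminf_k\min_i\varphi_i(k)$, $M=\limsup_k\max_i\varphi_i(k)$ and $\theta^*=g(\psi^*)$. A trajectory *settles* if no level lies in $(m,M)$.

On a feasible trajectory, (2) gives $m\le\theta^*\le M$. Settling then means that all $\varphi_i$ tend to $\theta^*$, or that $m$ and $M$ are the two sides of a single jump of $g$. Section V shows that the second alternative cannot be excluded.

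**Lemma 1:** Let $W$ be balanced. If $q_i\ge t'$ on a set $S$ of agents and $q_i\le t$ off $S$, then

$$\sum_{i\in S}(L\mathbf q)_i\ge(t'-t)\sum_{i\in S,\,j\notin S}W_{ij}.\tag{6}$$

For a fixed network satisfying Assumption 2, the smallest constant $R$ such that

$$\operatorname{osc}(\mathbf q)\le R\,\|[L\mathbf q]_+\|_1\quad\text{for all }\mathbf q\tag{7}$$

satisfies $1/d\le R\le(n-1)/\underline w$.

*Proof:* By balance, the left side of (6) equals $\sum_{i\notin S,j\in S}W_{ij}q_j-\sum_{i\in S,j\notin S}W_{ij}q_j$, and these two sums have equal total weight. This gives (6). By (6), each gap between consecutive sorted entries of $\mathbf q$ is at most $\|[L\mathbf q]_+\|_1/\underline w$. Taking a coordinate vector for $\mathbf q$ gives $R\ge1/d$. ■

For a discontinuity (*jump*) $p$ of $g$, let $J_p=g(p+)-g(p-)$. Call $N_p=(p-J_p/K,\ p+J_p/K)$ its *collar*. For $0<a<1$, define the closed set

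$$\mathcal C_a=\{c:\ |c-p|\ge aJ_p/K\text{ for every jump }p\}.$$

**Lemma 2:** Let Assumption 3 hold with $K<\infty$.

(a) On $N_p$, the map $g$ takes only the values $g(p-)$ and $g(p+)$. Distinct collars are disjoint.

(b) If $c\in\mathcal C_a$, then $|g(y)-g(c)|\le(K/a)|y-c|$ for all $y$.

(c) For any levels $t_1<t_2<t_3$, some compact interval $I\subset\mathcal C_a$ of positive length lies between the sets $\{g\le t_1\}$ and $\{g\ge t_3\}$.

*Proof:* (a) Suppose $y>p$ and $g(y)>g(p+)$. The values of $g$ just to the right of $p$ separate $y$ from every $y'<p$. Letting $y'\uparrow p$ gives $J_p\le K(y-p)$. The left side is symmetric. If $g(p)$ lay strictly between $g(p-)$ and $g(p+)$, then $K$ would be infinite. For jumps $p<p'$, any two points on opposite sides of $[p,p']$ are separated, so $J_p+J_{p'}\le K(p'-p)$.

(b) This is immediate if $g(y)=g(c)$ or the points are separated. Otherwise $g$ takes exactly two values between them. Some jump $p$ between them then has $J_p\ge|g(y)-g(c)|$, and $|y-c|\ge|p-c|\ge aJ_p/K$.

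(c) Let $I_0=[\sup\{g\le t_1\},\ \inf\{g\ge t_3\}]$, which has length at least $(t_3-t_1)/K$. If $I_0\subset\mathcal C_a$, we are done. Otherwise $I_0$ contains a point within $aJ_p/K$ of some jump $p$. But $I_0\not\subset N_p$, because $g$ takes at least three values on every neighborhood of $I_0$. Hence $I_0$ contains one of the two intervals that form $N_p\cap\mathcal C_a$, and we take its closure. ■

## III. THE DISCRETE-TIME NONLINEAR PROTOCOL

The cost need not decrease along (3), because agents can chatter across a jump forever. We show instead that agents eventually stop crossing *whole cells* quickly, and that this forces agreement. The second step is proved for (4), so that Section IV can reuse it.

### A. PROOF OF FEASIBILITY AND CONVERGENCE

**Lemma 3 (Feasibility):** Under Assumption 4, every iterate of (4) is feasible.

*Proof:* The transfers generated at time $s$ with delay $l$ have balanced weights, so they sum to zero over the agents. ■

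Define the *virtual state*, in which all transfers are applied immediately:

$$\mathbf z(0)=\mathbf x(0),\qquad\mathbf z(k+1)=\mathbf z(k)-\eta L(k)\varphi(k).\tag{8}$$

Without delays, $\mathbf z=\mathbf x$.

**Definition 2:** A trajectory is *calm* if $\mathbf z$ is bounded and the following holds. For all levels $t_1<t_2<t_3$ and every $T$, there is $k_0$ such that no agent has $\varphi_i(k)\le t_1$ and $\varphi_i(k')\ge t_3$ with $k,k'\ge k_0$ and $|k-k'|\le T$.

Let $\Sigma_i(k)$ be the segment joining $y_i(k)$ and $y_i(k+1)$. A passage of the excluded kind covers the interval of Lemma 2(c) in at most $T$ steps. A trajectory with bounded $\mathbf z$ is therefore calm if, for some $a<1$,

$$\operatorname{length}(I\cap\Sigma_i(k))\to0\quad\text{for all $i$ and all compact intervals }I\subset\mathcal C_a .\tag{9}$$

**Lemma 4:** Under Assumptions 1–4 with $K<\infty$, every calm trajectory of (4) has the following properties.

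- **(P1)** Each of $(m,\theta^*)$ and $(\theta^*,M)$ contains fewer than $6n$ levels.
- **(P2)** If $g$ is continuous at $\psi^*$ and is not constant on any neighborhood of $\psi^*$, then $\mathbf x(k)\to\mathbf x^*$.
- **(P3)** If the network is fixed, the trajectory settles.

*Proof:* (P1) Suppose $(\theta^*,M)$ contains $6n$ levels. Split them, in increasing order, into $n$ groups of six. There are arbitrarily late times at which some agent is above all these levels, while by (2) another is below all of them. At such a time, some group $t_1<\dots<t_6$ has no $\varphi_i$ in $[t_1,t_6]$. Let $S$ be the set of agents above $t_6$.

Fix $T$. If the time is late enough, calmness keeps $\varphi_i>t_4$ on $S$ and $\varphi_i<t_3$ off $S$ for $T$ steps. By (6), (8) and Assumption 2, $\sum_{i\in S}z_i$ decreases by at least $\eta\underline w(t_4-t_3)\lfloor T/B\rfloor$. There are finitely many groups and $T$ is arbitrary, so this contradicts the boundedness of $\mathbf z$. The interval $(m,\theta^*)$ is treated symmetrically.

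(P2) By symmetry, assume $g(y)>\theta^*$ for all $y>\psi^*$. By continuity, levels accumulate at $\theta^*$ from above, so (P1) gives $M=\theta^*$. Thus $\limsup_ky_i(k)\le\psi^*$ and $\limsup_kx_i(k)\le x_i^*$ for all $i$. Since $\sum_ix_i(k)=\sum_ix_i^*$, convergence follows.

(P3) Summing (8) and applying (7) gives a constant $C_0$, depending on the trajectory, such that

$$\Big|\sum_{k=s}^{t}\big(\varphi_i(k)-\varphi_j(k)\big)\Big|\le C_0\quad\text{for all }i,j,s,t.\tag{10}$$

Suppose a level $\theta$ lies in $(m,M)$. By (P1), all other levels are at distance at least some $\gamma>0$ from $\theta$. The cell of $\theta$ therefore ends in jumps, and by Lemma 2(a), $\theta$ has an adjacent level on each side. Apply calmness to these three levels with

$$T=(\bar\tau+1)\big(\lfloor nC_0/\gamma\rfloor+1\big).$$

From time $k_0$ on, no agent is strictly above and strictly below $\theta$ at two times at most $T$ apart.

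Consider the window $[k_0,k_0+T)$. By symmetry, assume $\varphi_1\le\theta$ throughout it. An agent that exceeds $\theta$ in the window is at least $\theta$ throughout it. Comparing this agent with agent 1 in (10), we see that it exceeds $\theta$ at most $C_0/\gamma$ times. Hence the window contains consecutive times $k-\bar\tau,\dots,k$ at which all agents are at most $\theta$.

If $\varphi_i(k+1)>\theta$, calmness forces $\varphi_i=\theta$ at all these times. Every transfer applied to agent $i$ at time $k$ is then nonpositive, so $\varphi_i(k+1)\le\theta$, a contradiction. By induction, no agent exceeds $\theta$ again. This contradicts $\theta<M$. ■

**Theorem 1 (Exact threshold):** Let $g$ satisfy Assumption 3.

(i) If $\eta<\eta^*$ and Assumptions 1 and 2 hold, every trajectory of (3) is feasible and calm, and satisfies (P1)–(P3).

(ii) If $\eta>\eta^*$, then for every $n\ge2$ there is an instance satisfying Assumptions 1 and 2, with quadratic costs and a fixed network, on which some trajectory does not settle.

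*Proof:* (i) Choose $a\in(\eta/\eta^*,1)$ and put $\epsilon=1-\eta/(a\eta^*)>0$. For $c\in\mathcal C_a$, let $e_i^c=x_i-(f_i')^{-1}(c)$. By Lemma 2(b), $\varphi_i-g(c)=\alpha_ie_i^c$ with time-dependent gains $0\le\alpha_i\le2uK/a$. Thus

$$e_i^c(k+1)=(1-\eta d_i\alpha_i)\,e_i^c(k)+\eta\sum_jW_{ij}\alpha_j\,e_j^c(k).\tag{11}$$

The coefficients are nonnegative, the diagonal ones are at least $\epsilon$, and each column sums to one by balance. Hence $\|\mathbf e^c\|_1$ is nonincreasing and $\mathbf x$ is bounded.

If $c\in\Sigma_i(k)$, the first term on the right of (11) is entirely cancelled by the second. Accounting for this cancellation in the triangle inequality gives

$$\|\mathbf e^c(k)\|_1-\|\mathbf e^c(k+1)\|_1\ge2\epsilon|e_i^c(k)|\ge\frac{\epsilon}{u}|y_i(k)-c|.\tag{12}$$

Fix a compact interval $I\subset\mathcal C_a$ and $\delta>0$, and take a finite grid in $I$ of mesh at most $\delta/2$. If $I\cap\Sigma_i(k)$ has length at least $\delta$, it contains a grid point $c$ with $|y_i(k)-c|\ge\delta/2$. By (12), this happens finitely often for each grid point. So (9) holds, and Lemmas 3 and 4 apply.

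(ii) By (5), there are separated points $y<y'$ with

$$w:=\frac{y'-y}{2u\eta\,(g(y')-g(y))}\le d .$$

Take $f_i(x)=ux^2$ and the directed cycle $W_{i,i-1}=w$. Start one gradient at $y'$ and the others at $y$, and let $b$ be the resulting total allocation. Then (3) gives $y_i(k+1)=y_{i-1}(k)$ for all $k$. Hence $m=g(y)$ and $M=g(y')$, and a level lies between them. ■

In particular, some positive step size guarantees settling on all such instances if and only if $K<\infty$.

### B. QUANTIZATION AND ONE-CELL ACCURACY

**Theorem 2 (Accuracy):** Let Assumptions 1, 2 and 4 hold on a fixed network, and consider a calm trajectory of (4) with $(\bar\tau+1)\eta<\eta^*$. This includes every trajectory of (3) with $\eta<\eta^*$.

(i) If $g=q_u$, then for all large $k$,

$$\operatorname{osc}(\mathbf y(k))\le\mu,\qquad\|\mathbf x(k)-\mathbf x^*\|_\infty\le\frac{\mu}{2v}.$$

(ii) If $g=q_l$ and $\psi^*\ne0$, then $1/r\le y_i(k)/\psi^*\le r$ for all $i$ and all large $k$. If $\psi^*=0$, then $\mathbf x(k)\to\mathbf x^*$.

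*Proof:* The last claim is (P2). In the other cases, (P3) shows that $m$ and $M$ are equal or adjacent isolated levels. So all $\varphi_i(k)$ eventually lie in $\{m,M\}$. If one $\varphi_i$ is eventually constant, (10) forces all of them to become equal to it. All gradients then lie in one cell.

Otherwise, every agent takes both values infinitely often. Let $p$ be the jump between them. Consider a late time $k$ with $\varphi_i(k)=M$, and let $s<k$ be the last time with $\varphi_i(s)=m$. Among the transfers applied to agent $i$ at times $s,\dots,k-1$, only those generated in $[s-\bar\tau,s]$ can be positive. Since $y_i(s)\le p$,

$$p\le y_i(k)\le p+2u\eta d(\bar\tau+1)J_p<p+J_p/K .$$

The symmetric bound holds when $\varphi_i(k)=m$. So all gradients eventually lie in $N_p$.

For $q_u$, cells and collars have length $\mu$. For $q_l$, the magnitudes of their endpoints have ratio $r$, because $J_p/K=|p|(r-1)/(r+1)$. By (2), $\psi^*$ lies in the same cell or collar as the gradients. Assumption 1 then gives the bound on $\mathbf x$. ■

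### C. RATE OF CONVERGENCE

In this subsection Assumptions 1–3 hold, $K<\infty$, the network is fixed, there are no delays, and $\eta=\eta^*/2$.

First, $M_k=\max_i\varphi_i(k)$ is nonincreasing. Indeed, suppose $\varphi_i(k+1)>M_k$. Then $x_i$ increased, so $\varphi_i(k)<M_k$, and $y_i(k),y_i(k+1)$ are separated. This gives the contradiction

$$\varphi_i(k+1)-\varphi_i(k)\le2u\eta dK\,(M_k-\varphi_i(k))\le M_k-\varphi_i(k).$$

Likewise, $\min_i\varphi_i(k)$ is nondecreasing. Call the state *confined* if the $\varphi_i$ occupy one level or two adjacent levels. A confined state stays within those levels forever.

**Lemma 5:** Let $g=q_u$, or $g=q_l$ with $r\le2$. Let $\theta$ be a level whose cell has length $\ell>0$, let $\gamma>0$, and suppose $\max_i|\varphi_i-\theta|\le\Delta$ at some time. From that time, the inequalities

$$\max_i\varphi_i\ge\theta+\gamma,\qquad\min_i\varphi_i\le\theta-\gamma\tag{13}$$

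hold together for at most $C(u/v)^2ndR\,(1+n\ell/\gamma)(1+\Delta/\ell)$ steps.

*Proof:* Let $p<p'$ be the endpoints of the cell. Both quantizers satisfy $K\le3$ and $\operatorname{dist}(y,[p,p'])\le2|g(y)-\theta|$. The points $c^-=p+J_p/(2K)$ and $c^+=p'-J_{p'}/(2K)$ belong to $\mathcal C_{1/2}$, and $c^+-c^-\ge\ell/2$. Put

$$\mathbf P=[\mathbf e^{c^+}]_+,\qquad\mathbf Q=[-\mathbf e^{c^-}]_+,\qquad\mathbf h=[\mathbf e^{c^-}]_+-\mathbf P,\qquad\pi=[\varphi-\theta\mathbf 1]_+ .$$

The coefficients of (11) are still nonnegative for $a=1/2$. Taking positive parts there gives

$$\mathbf P(k+1)\preceq\mathbf P(k)-\eta L\pi(k),\tag{14}$$

and the same inequality with $\mathbf P+\mathbf h$ in place of $\mathbf P$. Together these show that $\|\mathbf P\|_1$ decreases at each step by at least $\|[\mathbf h(k+1)-\mathbf h(k)]_+\|_1$. An agent passing from below $\theta$ to above $\theta$ raises $h_i$ by at least $\ell/(4u)$. If all agents do so, $\|\mathbf P\|_1$ decreases by at least $\delta:=n\ell/(4u)$. The analogue of (14) holds for $\mathbf Q$, so $\|\mathbf Q\|_1$ is also nonincreasing.

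While (13) holds, $\|\pi\|_1\ge\gamma$, and therefore

$$\|\mathbf P\|_1+\delta\le\frac{2\|\pi\|_1+n\ell}{2v}\le A\|\pi\|_1,\qquad A:=\frac{2+n\ell/\gamma}{2v}.\tag{15}$$

Let $T=\lceil nRA/\eta\rceil$. We claim that $V=\|\mathbf P\|_1+\|\mathbf Q\|_1$ decreases by at least $\delta$ over any $2T$ steps on which (13) holds.

Suppose not. Let $s$ be the start of the second half, and let $\bar\pi=\sum_{k=s}^{s+T-1}\pi(k)$. By (15), $A\|\pi(k)\|_1>\|\mathbf P(s)\|_1$ on this half, so $\max_i\bar\pi_i>R\|\mathbf P(s)\|_1/\eta$. Summing (14) gives $\eta L\bar\pi\preceq\mathbf P(s)$, so (7) gives $\operatorname{osc}(\bar\pi)\le R\|\mathbf P(s)\|_1/\eta$. Hence $\min_i\bar\pi_i>0$, and every agent is above $\theta$ at some time in the second half. The same argument for $\mathbf Q$ shows that every agent is below $\theta$ at some time in the first half. Then $V$ decreases by at least $\delta$, a contradiction.

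Initially $V\le n(2\Delta+\ell/2)/(2v)=\delta\,(u/v)(1+4\Delta/\ell)$. The bound follows from $1/\eta=4udK$ and $dR\ge1$. ■

**Theorem 3 (Rate):** In the setting of this subsection, let $\Lambda=(u/v)^2n^2dR$.

(i) If all difference quotients of $g$ are at least $\kappa>0$, then

$$\overline F(k+1)\le\Big(1-\frac{v\kappa\lambda_2}{2uKd}\Big)\overline F(k).$$

(ii) If $g=q_u$, the state is confined after at most

$$C\,\frac{ud}{v\lambda_2}\log\Big(2+\frac{u\overline F(0)}{n\mu^2}\Big)+C\Lambda\Big(\sqrt{d/\underline w}+\log n\Big)$$

steps.

(iii) If $g=q_l$ with $r\le2$, then within any $C\Lambda/(r-1)$ steps, either the state is confined or $\|\varphi\|_\infty$ decreases by a factor of at least $r$.

*Proof:* Smoothness and the Cauchy–Schwarz inequality give

$$\overline F(k+1)-\overline F(k)\le-\eta\,\mathbf y^\top L\varphi+u\eta^2\|L\varphi\|_2^2,\qquad\|L\varphi\|_2^2\le2dE,\tag{16}$$

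where $E=\varphi^\top L\varphi=\frac12\sum_{i,j}W_{ij}(\varphi_i-\varphi_j)^2$.

(i) All pairs of points are separated, so $g$ is $K$-Lipschitz. By balance,

$$\mathbf y^\top L\varphi=\sum_{i,j}W_{ij}\int_{y_i}^{y_j}(\varphi_j-g(c))\,dc\ \ge\ \max\{E/K,\ \kappa\,\mathbf y^\top L\mathbf y\}.$$

So the cost decreases by at least $\frac\eta2\mathbf y^\top L\varphi\ge\frac\eta2\kappa\lambda_2\|\xi\|_2^2$. Now apply (2).

(ii) Here $\eta=1/(8ud)$ and $\|\mathbf y-\varphi\|_2\le\sqrt n\mu/2$. While $E\ge2nd\mu^2$, (16) shows that the cost decreases by at least $\eta E/4$. In particular, $\overline F\ge n\mu^2/(16u)$ at such times. Since $\lambda_2\le2d$, we also have $\|\xi\|_2\le\frac32\sqrt{E/\lambda_2}$, so $E\ge v\lambda_2\overline F$ by (2). Thus $\overline F$ contracts by the factor $1-\eta v\lambda_2/4$, and this phase lasts no longer than the first term of the bound.

Write $\operatorname{osc}(\varphi)=N\mu$. When the phase ends, Cauchy–Schwarz along a path between extreme agents gives $E\ge\underline w(N\mu)^2/(2n)$. Hence $N\le2n\sqrt{d/\underline w}$.

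If $N\ge2$, apply Lemma 5 with $\theta=\min_i\varphi_i+\lfloor N/2\rfloor\mu$, $\gamma=\lceil N/4\rceil\mu$ and $\Delta=N\mu$. Within $C\Lambda(1+N/n)$ steps, $N$ falls to at most $\lceil N/2\rceil+\lceil N/4\rceil-1\le7N/8$. Summing over these stages gives the second term.

(iii) Let $H=\|\varphi\|_\infty>0$. Apply Lemma 5 with $\theta=H/r$, $\gamma=\theta(1-1/r)$, $\ell=\sqrt r\gamma$ and $\Delta=2H$. Within $C\Lambda/(r-1)$ steps, either $\max_i\varphi_i\le H/r$ or all $\varphi_i$ lie in $\{H/r,H\}$. Then repeat with the level $-H/r$. ■

**Remark 1:** The rate in (i) is linear in $\lambda_2$, as for ideal links [2], while the best rate stated in [1, Lemma 7] is quadratic in $\lambda_2$. For bounded $u/v$ and $d/\underline w$, the second term in (ii) is $O(n^3\log n)$. Since $\|\varphi\|_\infty\ge|\theta^*|$, part (iii) bounds the confinement time when $\psi^*\ne0$. It gives linear convergence when $\psi^*=0$.

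## IV. THE PROTOCOL IN THE PRESENCE OF TIME-DELAYS

### A. DOUBLE TIME-SCALE: UNKNOWN DELAYS

In [1, (31)], agents transmit and update once every $\bar\tau+1$ steps. The sampled states then obey (3), even if the delays are unknown and asymmetric. On a fixed network, Theorems 1–3 therefore hold with the same step sizes, and all times are multiplied by $\bar\tau+1$.

### B. SINGLE TIME-SCALE: KNOWN DELAYS

Under (4), an agent also uses stale values of its own gradient, so the representation (11) is lost. We use instead a convex function whose derivative is constant near each jump. Chattering across a jump then causes no error term.

Replacing $(g,\eta)$ by $(g/K,K\eta)$ leaves the trajectory unchanged, so we may take $K=1$. For $w\in\mathbb R$ and a level $t=g(y)$, define

$$\chi(w)=\int_{\psi^*}^w\mathbb 1_{\mathcal C_{1/3}}(c)\,dc,\qquad D(w,t)=\int_w^y\big(t-g(c)\big)\,d\chi(c)\ge0 .$$

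The value $D(w,t)$ does not depend on the choice of $y$ in the cell of $t$. Put $G(w)=[g(p-),g(p+)]$ if $|w-p|<\frac23J_p$ for some jump $p$. Otherwise put $G(w)=\{g(w)\}$.

**Lemma 6:** If $K=1$, then $\chi(w)\to\pm\infty$ as $w\to\pm\infty$, and

$$\tfrac19\operatorname{dist}\big(g(y),G(w)\big)^2\le D(w,g(y))\le\tfrac32(y-w)^2 .\tag{17}$$

*Proof:* The upper bound follows from Lemma 2(b) with $a=1/3$.

Let $w\in\mathcal C_{2/3}$ and $s>0$. Each interval $(p-J_p/3,\ p+J_p/3)$ that meets $[w,w+s]$ is preceded, within $[w,w+s]$, by the interval $[p-2J_p/3,\ p-J_p/3]\subset\mathcal C_{1/3}$ of half its length. These preceding intervals are disjoint. Hence $\chi(w+s)-\chi(w)\ge s/3$. The same holds to the left of $w$, which proves the first claim.

For the lower bound, assume by symmetry that $\rho=g(y)-\max G(w)>0$. If $w\in\mathcal C_{2/3}$, Lemma 2(b) gives $g(w+s)\le g(w)+3s/2$. Integrating by parts,

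$$D(w,g(y))\ge\int_0^{2\rho/3}\big(\rho-\tfrac32s\big)\,d\chi(w+s)=\tfrac32\int_0^{2\rho/3}\big(\chi(w+s)-\chi(w)\big)\,ds\ge\frac{\rho^2}9 .$$

If instead $|w-p|<\frac23J_p$, apply this bound at $w'=p+\frac23J_p$ and use $D(w,g(y))\ge D(w',g(y))$. ■

**Theorem 4 (Threshold under delays):** Let $g$ satisfy Assumption 3.

(i) If Assumptions 1, 2 and 4 hold and

$$0<\eta\le\frac{\eta^*}{12(\bar\tau+1)}=\frac1{24\,udK(\bar\tau+1)},$$

then every trajectory of (4) is feasible and calm, and satisfies (P1)–(P3). On a fixed network, the conclusions of Theorem 2 also hold.

(ii) If $\eta>\eta^*/(\bar\tau+1)$, then some instance with two agents, a fixed undirected link and symmetric delays has a trajectory that does not settle.

*Proof:* (i) Take $K=1$, so that $\sigma:=2u\eta d(\bar\tau+1)\le1/12$.

*Step 1: Dissipation.* The function

$$\Phi(\mathbf z)=\sum_i\int_{x_i^*}^{z_i}\chi(f_i'(t))\,dt$$

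is convex and nonnegative, and it is coercive by Lemma 6. Put $\zeta_i(k)=f_i'(z_i(k+1))$ and $D_{ij}(k)=D(\zeta_i(k),\varphi_j(k))$. Convexity gives

$$\Phi(\mathbf z(k+1))-\Phi(\mathbf z(k))\le\eta\sum_{i,j}W_{ij}(k)\,\chi(\zeta_i(k))\big(\varphi_j(k)-\varphi_i(k)\big).$$

From the definition of $D$,

$$\chi(\zeta_i)(\varphi_j-\varphi_i)=D(\psi^*,\varphi_j)-D(\psi^*,\varphi_i)-D_{ij}+D_{ii}.$$

The first two terms cancel in the weighted sum, by balance. For any horizon $k_1$, we obtain

$$\Phi(\mathbf z(k_1+1))+\eta(X-Y)\le\Phi(\mathbf z(0)),\tag{18}$$

where

$$X=\sum_{k\le k_1}\sum_{i,j}W_{ij}(k)D_{ij}(k),\qquad Y=\sum_{k\le k_1}\sum_id_i(k)D_{ii}(k).$$

*Step 2: Staleness.* Fix $i$ and $k$, and let $s$ range over the nonnegative integers in $[k-\bar\tau,k]$. Define

$$\Omega=2u\eta\sum_{s,j}W_{ij}(s)\,|\varphi_j(s)-\varphi_i(s)|,$$

$$\mathcal E_i(k)=6u\eta\sum_{s,j}W_{ij}(s)\Big(\sqrt{D_{ij}(s)}+\sqrt{D_{ii}(s)}\Big).$$

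Each of $x_i(k)$, $x_i(k+1)$ and $z_i(s+1)$ contains all transfers generated before this range of times, and a subset of those generated within it. Hence $y_i(k)$, $y_i(k+1)$ and all the $\zeta_i(s)$ lie in one interval $U$ of length at most $\Omega$.

Let $J$ be the largest length of the intervals $G(\zeta_i(s))$. By (17),

$$|\varphi_j(s)-\varphi_i(s)|\le J+3\sqrt{D_{ij}(s)}+3\sqrt{D_{ii}(s)},$$

and therefore

$$\Omega\le J/12+\mathcal E_i(k).\tag{19}$$

If $J>0$, let $p$ be a jump that attains it. Then $U$ contains a point at distance less than $2J/3$ from $p$.

*Step 3: Absorbing the error.* We claim that $D_{ii}(k)>0$ implies $J\le3\Omega$. If $D_{ii}(k)>0$, there is $c\in U\cap\mathcal C_{1/3}$ with $g(c)\ne g(y_i(k))$. Suppose $\Omega<J/3$. Then $U\subset N_p$, so $p$ lies between $c$ and $y_i(k)$ by Lemma 2(a). This gives $\Omega\ge|c-p|\ge J/3$, a contradiction.

By (19), $D_{ii}(k)>0$ thus implies $\Omega\le\frac43\mathcal E_i(k)$. The upper bound in (17) then gives, in every case,

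$$D_{ii}(k)\le\tfrac83\,\mathcal E_i(k)^2 .$$

Each time $s$ belongs to at most $\bar\tau+1$ of the ranges in Step 2. The Cauchy–Schwarz inequality therefore yields

$$d\sum_{k\le k_1}\sum_i\mathcal E_i(k)^2\le18\sigma^2(X+Y)\le\tfrac18(X+Y).\tag{20}$$

So $Y\le(X+Y)/3$, that is, $Y\le X/2$. By (18), $\mathbf z$ is bounded and $X\le2\Phi(\mathbf z(0))/\eta$ for every $k_1$. By (20), $\mathcal E_i(k)\to0$.

*Step 4: Calmness.* If $\Sigma_i(k)$ meets $\mathcal C_{5/6}$, then so does $U$, and hence $\Omega\ge(\frac56-\frac23)J=J/6$. Now (19) gives

$$|y_i(k+1)-y_i(k)|\le\Omega\le2\mathcal E_i(k).$$

This proves (9) with $a=5/6$. Lemmas 3 and 4 and Theorem 2 complete the proof of (i).

(ii) Take $\tau_{12}(s)=\tau_{21}(s)=\bar\tau-(s\bmod(\bar\tau+1))$. The state is constant on each block of $\bar\tau+1$ steps, and all transfers of the block arrive at its end. The sampled states obey (3) with step size $(\bar\tau+1)\eta>\eta^*$. Apply Theorem 1(ii) with $n=2$. ■

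### C. DISCUSSION

**Remark 2:** The scope of these results is as follows.

i) The thresholds are worst-case over networks of degree at most $d$. A particular network may tolerate a larger step, and on dense graphs the expression (1) can exceed our bounds. The boundary case $\eta=\eta^*$ is not decided here.

ii) The factor 12 is not claimed to be optimal. No rate is proved for (4) with $\bar\tau>0$.

iii) Oddness and sector bounds are not needed. They also do not suffice: $g(y)=y+q_l(y)$ satisfies [1, Assumption 3] but has $K=\infty$. By Theorem 1(ii), every step size then fails on some instance.

## V. EXAMPLES

### A. CPU SCHEDULING

The example in [1, Section V-A] has $n=12$ and $u=1/160$. Its directed cycle has $\lambda_2=0.134$ and $\lambda_n=2$, which corresponds to $d=1$. The step-size bound reported there is $4.85$. Theorem 1 gives $\eta^*=40$ for $q_u$, and $\eta^*\approx39.98$ for $q_l$ with $r=e^{0.0675}$. These values are the same for a cycle of any length.

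### B. ONE CELL IS BEST POSSIBLE

Any state whose gradients lie in one cell is an equilibrium of (3) and (4). So exact convergence fails, for every step size, whenever $g$ is constant near $\psi^*$. For $q_l$, this is the case for all but countably many values of $\psi^*$.

For $q_u$ and $f_i(x)=vx^2$, place one gradient near the top of a cell and the others near its bottom. The error $\|\mathbf x-\mathbf x^*\|_\infty$ can be made arbitrarily close to $(1-1/n)\mu/(2v)$. Thus the constant in Theorem 2(i) cannot be reduced uniformly in $n$.

### C. SWITCHING COSTS ORDER $n$ CELLS

The following example quantifies the effect observed in [12]. Take $g=q_u$, $f_i(x)=x^2/2$, an even $n$, and any $0<\eta<1$. For $l=1,\dots,n/2$, place a pair of agents at $(l+\frac12\pm\frac\eta2)\mu$. At every step, join the agents in increasing order of their states by an undirected path with unit weights.

Links between different pairs join equal levels and carry no transfer. Within each pair the transfer is $\eta\mu$, so the two states are exchanged. The trajectory is periodic, the graph is always connected, and

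$$\|\mathbf x(k)-\mathbf x^*\|_\infty\ge(n-2)\mu/4\quad\text{for all }k .$$

Hence (P1) has the correct order, and (P3) does not extend to switching networks. For $n=2$ the network is fixed, and the example shows that two levels can persist at arbitrarily small step sizes.

## VI. CONCLUSION

For Laplacian-gradient allocation over balanced networks, the worst-case admissible step size is determined by the smoothness of the costs, the largest degree, the delay bound, and the constant $K$ of the link map. The threshold is exact without delays and is known within a factor of 12 under balanced time-varying delays. At the step sizes shown to suffice, uniform quantization costs one cell on a fixed network and, in the worst case, order $n$ cells on a switching one. The exact constant under delays, rates for the single time-scale protocol, and vector-valued allocations remain open.
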